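# A short proof of existence and convergence of orthogonal multi-task estimates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Function estimation; Orthogonality constraints; Procrustes problems; Well-posedness

## Abstract

Orthogonal functions can be learned by first estimating them separately and then taking the closest orthonormal family in a Hilbert space. A theorem of Scampicchio, Bisiacco and Pillonetto states that this non-convex problem is solvable and that its solutions converge when the data do. We obtain both properties from one short argument based on the Gram–Schmidt procedure and the Bolzano–Weierstrass theorem. It needs neither weak compactness nor spectral theory, and applies to $r$ functions in any real inner-product space of dimension at least $r$. The estimates always approach the solution set of the limit problem. Hence they converge in norm when that problem has a unique solution, as the notation of the original statement presupposes. We also show that this proviso cannot be dropped.

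## 1. Introduction

Multi-task learning estimates several functions at once by exploiting known relations among them [1]. Mutual orthogonality is one such relation. A two-step way to impose it is analyzed by Scampicchio, Bisiacco and Pillonetto [2]: each task is estimated on its own, and the resulting family is replaced by the nearest orthonormal one.

This paper concerns their Theorem 1, on existence and convergence of the estimates returned by the second step. The obstacle is that, in infinite dimension, the set of orthonormal families is not convex, not compact and not even weakly closed.

### 1.1. Related work

**Convex relaxation.** In [2], existence is proved by enlarging the feasible set to a convex one, whose weak compactness is derived from Mazur's lemma. A relaxed solution is then moved back to the original set with the help of a singular value decomposition. Convergence is inferred from uniform convergence of the objectives. This last step needs a further argument, see Section 4.1.

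**Symmetric orthogonalization.** The nearest orthonormal family is a classical object. For linearly independent data it is Löwdin's orthogonalization [3], whose optimality was proved by Carlson and Keller [4]. Matrix versions are in [5,6], Hilbert space treatments in [7,8], and perturbation bounds for independent data in [9,10]. This theory gives the shortest earlier route to the theorem that we know. One diagonalizes the Gram matrix of the data to build a polar factor, proves a trace inequality, examines its equality case, and establishes continuity of the factor. A singular Gram matrix calls for separate treatment, since continuity fails there. In the nonsingular case this route also yields a formula and a convergence rate, which the theorem does not assert and our proof does not give.

**Finite-dimensional reductions.** The work closest in method is that of Harms and Mennucci [11]. They obtain minimal geodesics between orthonormal $r$-frames in a Hilbert space by reducing to dimension $2r$. Orthogonal invariance is used in a similar way in [12] for problems with penalties on Gram matrices. Gram–Schmidt coordinates also occur in [2], where they serve to check convexity of the relaxed set. Deducing stability from the behaviour of minimizing sequences is standard, see [13].

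### 1.2. Contribution

We write a minimizing sequence in orthonormal systems of fixed finite size. The systems change along the sequence, but the data keep the same coordinates in all of them. We then pass to the limit in the coordinates only. Placing the limit coordinates back in the $n$-th system gives an exact solution close to the $n$-th term.

This one construction proves existence and convergence to the solution set. It dispenses with the relaxation of [2] and with each of the four steps of the spectral route, and it makes no distinction between singular and nonsingular data. It also applies unchanged to any feasible closed constraint on the Gram matrix, such as orthogonality with unknown norms.

The statement in [2] requires one clarification. It treats the solution of the limit problem as a single point, and without uniqueness convergence to a point can fail. We prove convergence to a point for every limit for which the assertion is true, and convergence to the solution set for every limit.

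### 1.3. Outline

Section 2 sets up the problem. Section 3 contains the theorem and its complete proof. Section 4, which that proof does not use, shows that the statement is sharp. Section 5 concludes.

## 2. Problem statement

Let $\mathcal H$ be a real inner-product space with $\dim\mathcal H\ge r\ge1$. This includes the Hilbert spaces of [2], which contain $r$ orthonormal tasks by assumption. For $f,g\in\mathcal H^r$, put

$$\langle f,g\rangle=\sum_{i=1}^r\langle f_i,g_i\rangle_{\mathcal H},\qquad \|f\|^2=\langle f,f\rangle,\qquad [\mathbb K_f]_{ij}=\langle f_i,f_j\rangle_{\mathcal H}.$$

The orthonormal families form the non-empty set

$$\mathcal D=\{f\in\mathcal H^r:\ \mathbb K_f=I_r\}.$$

For data $y\in\mathcal H^r$, the optimal value and the solution set are

$$d(y)=\inf_{f\in\mathcal D}\|f-y\|,\qquad S(y)=\{f\in\mathcal D:\ \|f-y\|=d(y)\}.\tag{1}$$

In the learning problem, $y^n$ collects the single-task estimates computed from $n$ samples, and an orthogonal multi-task estimate is any $\hat f^n\in S(y^n)$. As in [2], there are two questions.

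**(Q1):** Is $S(y^n)$ always non-empty?

**(Q2):** If $y^n\to y$, do the estimates $\hat f^n$ approach the solutions for $y$?

Given $\eta\in\mathcal H^m$ and $A\in\mathbb R^{r\times m}$, we write $A\eta$ for the element of $\mathcal H^r$ with components $\sum_jA_{ij}\eta_j$. If $\eta_1,\dots,\eta_m$ are orthonormal, expanding the inner products gives

$$\mathbb K_{A\eta}=AA^\top,\qquad \|A\eta-B\eta\|=\|A-B\|_F\tag{2}$$

for all $A,B\in\mathbb R^{r\times m}$, where $\|\cdot\|_F$ is the Euclidean norm of the entries. Note that the right-hand sides do not involve $\eta$.

## 3. Theoretical analysis: existence and convergence

**Theorem 1.** *Let $\mathcal H$ be a real inner-product space with $\dim\mathcal H\ge r$.*

*(i) For every $y\in\mathcal H^r$, the set $S(y)$ is non-empty.*

*(ii) If $y^n\to y$ in $\mathcal H^r$, then for every choice of $\hat f^n\in S(y^n)$,*

$$\lim_{n\to\infty}\ \inf_{g\in S(y)}\|\hat f^n-g\|=0.\tag{3}$$

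*In particular, if the problem with data $y$ has a unique solution $\hat f$, then*

$$\lim_{n\to\infty}\|\hat f^n-\hat f\|=0.\tag{4}$$

**Proof.** Fix $y$, and call a sequence $f^n\in\mathcal D$ *minimizing* if $\|f^n-y\|\to d(y)$. Any sequence $\hat f^n$ as in (ii) is minimizing, because for every $f\in\mathcal D$

$$\|\hat f^n-y\|\le\|\hat f^n-y^n\|+\|y^n-y\|\le\|f-y^n\|+\|y^n-y\|\le\|f-y\|+2\|y^n-y\|.$$

It therefore suffices to prove the following claim.

> Every minimizing sequence $f^n$ has a subsequence along which $\|f^n-g^n\|\to0$ for suitable $g^n\in S(y)$.

Indeed, minimizing sequences exist, so the claim gives (i). If (3) failed, a subsequence of $\hat f^n$ would be minimizing and bounded away from $S(y)$, contradicting the claim.

To prove the claim, let $m=\min\{2r,\dim\mathcal H\}$ and fix an orthonormal basis of $\operatorname{span}\{y_1,\dots,y_r\}$. For each $n$, the components of $y$ and $f^n$ span a space of dimension at most $m$. By Gram–Schmidt, the fixed basis extends to an orthonormal system $\eta^n\in\mathcal H^m$ whose span contains them all. Thus

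$$y=B\eta^n,\qquad f^n=A_n\eta^n,\qquad A_n,B\in\mathbb R^{r\times m},$$

where $B$ does not depend on $n$, since the $y_i$ involve only the fixed basis. By (2),

$$A_nA_n^\top=I_r,\qquad\|A_n-B\|_F\to d(y).$$

The matrices $A_n$ are therefore bounded, so a subsequence converges to some $A$, and

$$AA^\top=I_r,\qquad\|A-B\|_F=d(y).$$

Set $g^n=A\eta^n$. By (2) again, $g^n\in S(y)$ for every $n$, and $\|f^n-g^n\|=\|A_n-A\|_F\to0$ along the subsequence. ∎

**Remark.** The only property of the constraint $A_nA_n^\top=I_r$ used above is that it passes to the limit. Theorem 1 and its proof thus hold for every non-empty feasible set $\{f:\mathbb K_f\in\mathcal C\}$ with $\mathcal C\subset\mathbb R^{r\times r}$ closed: replace "$=I_r$" by "$\in\mathcal C$". Taking $\mathcal C$ to be the diagonal matrices removes the unit-norm assumption made in Section 4 of [2].

## 4. Sharpness of the convergence statement

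We return to the constraint $\mathbb K_f=I_r$ and determine when (3) can be upgraded to convergence to a point.

### 4.1. An example with non-convergent estimates

Let $\mathcal H=\mathcal L^2[0,1]$, with the orthonormal functions $e_k(x)=\sqrt2\sin(2\pi kx)$, $k\ge1$. Take

$$y^n=(e_1,\dots,e_{r-1},\,e_{r+n}/n)\ \longrightarrow\ y=(e_1,\dots,e_{r-1},0).$$

The only unit vector closest to a nonzero vector is its normalization. The normalized components of $y^n$ are orthonormal, so the unique estimate is

$$\hat f^n=(e_1,\dots,e_{r-1},\,e_{r+n}).$$

Distinct terms of this sequence are at distance $\sqrt2$. No subsequence converges, although the objectives $\|\cdot-y^n\|$ converge uniformly. Every $\hat f^n$ lies in $S(y)$, in agreement with (3).

### 4.2. Uniqueness of the limit solution

The equivalence of (a) and (b) below is classical [4,8]. For completeness we include a proof, again free of spectral theory. It adapts the textbook midpoint argument for projections onto convex sets. The Gram matrix identity it relies on also appears in the convexity computation of [2].

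**Proposition 2.** *In the setting of Theorem 1, the following are equivalent for $y\in\mathcal H^r$:*

*(a) $y_1,\dots,y_r$ are linearly independent;*

*(b) $S(y)$ consists of one point;*

*(c) whenever $y^n\to y$ and $\hat f^n\in S(y^n)$, the sequence $\hat f^n$ converges.*

**Proof.** Theorem 1 shows that (b) implies (c). If (b) fails, take $y^n=y$ and let $\hat f^n$ alternate between two solutions. Then (c) fails.

Suppose (a) fails, so that $\sum_ic_iy_i=0$ for a unit vector $c\in\mathbb R^r$. The orthogonal matrix $Q=I_r-2cc^\top$ acts isometrically on $\mathcal H^r$, preserves $\mathcal D$ and fixes $y$. It therefore maps any $f\in S(y)$ to $Qf\in S(y)$. Passing from $f$ to $Qf$ changes the sign of the unit vector $\sum_ic_if_i$, so $Qf\neq f$ and (b) fails.

Finally, assume (a). On $\mathcal D$ we have $\|f-y\|^2=r+\|y\|^2-2\langle f,y\rangle$, so the solutions are the maximizers of $\langle f,y\rangle$. Let $f$ be one of them. If some $y_i$ lay outside $\operatorname{span}\{f_1,\dots,f_r\}$, there would be a unit vector $v$ orthogonal to that span with $\langle v,y_i\rangle_{\mathcal H}>0$. Replacing $f_i$ by $f_i\cos t+v\sin t$ would preserve orthonormality and increase $\langle f,y\rangle$ for small $t>0$, which is impossible. Counting dimensions, we get

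$$\operatorname{span}\{f_1,\dots,f_r\}=\operatorname{span}\{y_1,\dots,y_r\}.\tag{5}$$

Now pose the same problem in $\mathcal H\oplus\mathcal H$, with data $(y_i,0)$. It has solutions by Theorem 1, and by (5) their components lie in $\mathcal H\oplus\{0\}$. The two problems thus have the same maximum. Given $f,g\in S(y)$, put

$$h_i=\Big(\frac{f_i+g_i}{2},\ \frac{f_i-g_i}{2}\Big),\qquad i=1,\dots,r.$$

Then $\mathbb K_h=\frac12(\mathbb K_f+\mathbb K_g)=I_r$. The inner product of $h$ with the data is $\frac12(\langle f,y\rangle+\langle g,y\rangle)$, which is the maximum. So $h$ solves the enlarged problem, its second coordinates vanish, and $f=g$. This proves (b). ∎

In particular, suppose the single-task estimators are consistent, so that $y^n$ tends to the true orthonormal family $f$. Then $S(f)=\{f\}$, and (4) shows that the orthogonal estimates are consistent too.

## 5. Conclusions

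A candidate family and the data together occupy at most $2r$ dimensions, and both the constraint and the objective can be read from their coordinates. Compactness of bounded closed sets of $r\times m$ matrices is then enough to show that orthogonal multi-task estimates exist and approach the solution set of the limit problem. Convergence to a single point, for all approximating data and all choices of estimates, holds exactly when the limit data are linearly independent.
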